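\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\eps}{\varepsilon}

\title{Extremal $L_p$-norm spherical copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which kernels $k$ a circular $L_p$-norm spherical copula maximizes the mean difference $\E\,k(X-Y)$ among all copulas. We give the complete answer, in every dimension, when the copula has a density and $k$ is continuous, even and homogeneous of positive degree. Unless $k$ is a sum of univariate functions, the dimension must be two, $p$ must be two and the degree must be one, and we determine the kernels that occur. In particular, the conjecture of Bernard, M\"uller and Oesting that $p=3-\beta$ maximizes $\E\|X-Y\|_2^\beta$ is false for every $\beta\in(0,2)\setminus\{1\}$. For continuous isotropic kernels of strictly negative type, no such copula with a density is a maximizer if $p$ is not an even integer. For the kernels $\|\cdot\|_2^\beta$ with $0<\beta<2$, the singular members of the family are settled as well.
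\end{abstract}

\section{Introduction}

Rotation invariant distributions with uniform marginals exist in dimensions two and three, but not beyond \citep{PW}. \citet{BMO} replaced the Euclidean norm by an $L_p$-norm and showed that an $n$-dimensional $L_p$-norm spherical copula exists exactly when $p\ge n-1$. It is unique, and it has a density when $p>n-1$. Their motivation was the problem of maximizing the generalized Gini mean difference $\E\|X-Y\|_2^\beta$, $0<\beta<2$, where $X$ and $Y$ are independent samples from a bivariate copula. This quantity enters the energy score of probabilistic forecasting \citep{GR}. For $\beta=1$ the maximizer is the $L_2$-norm spherical copula \citep{BM}, which even solves the problem under a mere second moment constraint \citep{BLRS}. On the basis of numerical experiments, \citet[Conjecture 9]{BMO} conjectured that for general $\beta$ the maximizer is the circular $L_p$-norm spherical copula with $p=3-\beta$.

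The conjecture pairs an $L_p$-ball with the Euclidean distance, and one may wonder whether another distance would fit better. We therefore reverse the problem and ask: \emph{for which kernels $k$ does a given $L_p$-norm spherical copula maximize $\E\,k(X-Y)$?} There is a second reason to expect a whole family of such kernels. In their work on quadratic-form optimal transport, \citet{WZ1} found that the uniform distribution on the boundary of an $L_1$-ball, which they call the diamond copula, is the maximizer for $k(z)=-|z_1z_2|^q$ with $1\le q\le2$, and for Gaussian kernels with a large bandwidth; see also \citet{WZ2}. This is the member $p=1$ of the same family.

It turns out that nothing lies between these two examples, within two large classes of continuous even kernels. The first class consists of the homogeneous kernels of positive degree. It contains every positive power of every norm, and we assume neither smoothness nor definiteness. Leaving aside sums of univariate functions, for which all copulas give the same value, we prove that the bivariate $L_2$-norm spherical copula is the only member of the family with a density that is ever a maximizer, and we find all kernels for which it is. Thus the conjecture fails for each $\beta\ne1$, and it cannot be repaired by changing the distance or the exponent. The second class consists of the isotropic kernels of strictly negative type, which generate strictly proper scoring rules. Here we exclude every $p>n-1$ that is not an even integer. We do not identify the true bivariate maximizer for $\beta\ne1$.

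The proof for homogeneous kernels rests on the fact that a random multiple of an $L_p$-norm spherical copula has independent components. Representations of this type are well known \citep[see][]{BGMN}, and the resulting factorization of Fourier transforms is a basic tool of \citet{Kol}. Our observation is that optimality of the copula confines the exponents of an asymptotic expansion to the set $\{1+p,1+2p,\ldots\}$, whereas independence produces exponents outside this set. For $p=2$ we decompose the kernel into one-dimensional kernels, as \citet{CS} do for anisotropic energies with quadratic attraction. They also use the sign of the Fourier transform of the kernel to restrict optimizers with a density.

Section~\ref{S2} contains the definitions and some necessary conditions. In Section~\ref{S3} we treat the bivariate $L_2$-norm spherical copula. The main results for arbitrary dimensions and $p>n-1$ are proved in Section~\ref{S4}. Finally, Section~\ref{S5} deals with $p=n-1$ for powers of the Euclidean distance.

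\section{Mean differences and extremal copulas}\label{S2}

It is convenient to centre all copulas. We write $\CC_n$, $n\ge2$, for the set of distributions on $\R^n$ with $U(-1,1)$ marginals, and call its elements copulas. Passing to $[0,1]^n$ replaces $k$ by $k(\cdot/2)$, which preserves all the classes of kernels below.

Let $B=\{x\in\R^n:\|x\|_p<1\}$, and let $\mu_{n,p}\in\CC_n$ be the centred version of the circular $L_p$-norm spherical copula. According to \citet[Theorem 10 and Corollary 11]{BMO}, for $n-1<p<\infty$ it has the density
\begin{equation}\label{density}
c_{n,p}\,(1-\|x\|_p^p)^{-(n-1)/p},\qquad x\in B .
\end{equation}
For $p=\infty$ it is the uniform distribution on $B$. For $p=n-1$ it is the distribution of $Z/\|Z\|_p$, where here and below $Z$ has i.i.d.\ components with density proportional to $e^{-|x|^p}$.

\subsection{Kernels}

A \emph{kernel} is a continuous even function $k:\R^n\to\R$. For finite signed measures with compact support we put
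\[
S_k(\mu,\nu)=\iint k(x-y)\,\mu(\mathrm dx)\,\nu(\mathrm dy).
\]

\begin{definition}
A copula $\mu\in\CC_n$ is called \emph{$k$-extremal} if $S_k(\nu,\nu)\le S_k(\mu,\mu)$ for all $\nu\in\CC_n$.
\end{definition}

Minimization is included, since $k$ may be replaced by $-k$. We call $k$ \emph{additive} if $k(z)=\sum_ik_i(z_i)$; in this case every copula is $k$-extremal. The kernel is \emph{homogeneous} of degree $\beta>0$ if $k(tz)=t^\beta k(z)$ for $t>0$, and \emph{isotropic} if it depends on $\|z\|_2$ only. It is of \emph{negative type} if $S_k(\eta,\eta)\le0$ whenever $\eta$ has total mass zero, and of \emph{strictly negative type} if equality forces $\eta=0$. The kernels $\|z\|_2^\beta$ with $0<\beta<2$ and $1-\exp(-t\|z\|_2^\beta)$ with $0<\beta\le2$, $t>0$, are of strictly negative type.

Derivatives are taken in the sense of distributions, and $\hat\varphi(\xi)=\int e^{i\langle x,\xi\rangle}\varphi(x)\dd x$. For a Schwartz function $\varphi$ let $\varphi_u(x)=u^n\varphi(ux)$. Outside any neighbourhood of the origin, all Schwartz seminorms of $\varphi_u$ decrease rapidly as $u\to\infty$. Hence a tempered distribution $V$ that vanishes near the origin satisfies
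\begin{equation}\label{rapid}
\langle V,\varphi_u\rangle=O(u^{-N})\quad\text{as }u\to\infty,\text{ for every }N .
\end{equation}

\subsection{Necessary conditions for extremality}

The first lemma collects standard facts from optimal transport.

\begin{lemma}\label{swap}
Let $\mu\in\CC_n$ and $\Phi=k*\mu$.\\
a) If $\mu$ is $k$-extremal, then $\int\Phi\dd\nu\le\int\Phi\dd\mu$ for all $\nu\in\CC_n$. The converse holds if $k$ is of negative type.\\
b) Let $\mu$ be $k$-extremal, let $x,y$ be in its support, and let $x',y'$ arise from $x,y$ by exchanging the first coordinates. Then $\Phi(x')+\Phi(y')\le\Phi(x)+\Phi(y)$.
\end{lemma}

\begin{proof}
Part a) follows by taking $\eta=\nu-\mu$ and $0\le t\le1$ in
\begin{equation}\label{expand}
S_k(\mu+t\eta,\mu+t\eta)=S_k(\mu,\mu)+2t\int\Phi\dd\eta+t^2S_k(\eta,\eta).
\end{equation}
For b), let $X$ and $Y$ be independent, with law $\mu$ conditioned on small balls around $x$ and $y$, and obtain $X',Y'$ by exchanging the first coordinates. Then $\mu+t(P_{X'}+P_{Y'}-P_X-P_Y)\in\CC_n$ for small $t>0$. Apply a) and let the balls shrink.
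\end{proof}

If the copula has a density, we can perturb it in both directions. Let $\mathcal H$ be the space of all functions $\sum_{i<j}\partial_i\partial_j\varphi_{ij}$ with real $\varphi_{ij}\in C_c^\infty(\R^n)$, and put
\[
K=-\partial_1^2\partial_2^2k .
\]

\begin{lemma}\label{nec}
Let $n-1<p\le\infty$, let $k$ be homogeneous or of negative type, and let $\mu=\mu_{n,p}$ be $k$-extremal.\\
a) For $i\ne j$ we have $\partial_i\partial_jk*\mu=0$ on $B$. In particular, $K*\mu=0$ on $B$.\\
b) The form $-S_k$ is positive semidefinite on $\mathcal H$.\\
c) There is an even tempered measure $\Lambda\ge0$ such that $\langle K,\varphi\rangle=\int\hat\varphi\dd\Lambda$ for all Schwartz functions $\varphi$. If $k$ is homogeneous of degree $\beta$, then
\begin{equation}\label{scale}
\Lambda(tA)=t^{\gamma}\Lambda(A)\quad\text{for all Borel sets $A$ and $t>0$, where }\gamma=4-\beta .
\end{equation}
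d) If $p=\infty$ or if $\Lambda$ is finite, then $\int\hat\mu^2\dd\Lambda=0$.
\end{lemma}

\begin{proof}
All univariate marginals of $\eta\in\mathcal H$ vanish, and the density of $\mu$ is bounded away from zero on $B$. If the $\varphi_{ij}$ are supported in $B$, then $\mu+t\eta\in\CC_n$ for small $|t|$. So \eqref{expand} gives $\int\Phi\dd\eta=0$, which is a), and $S_k(\eta,\eta)\le0$. For homogeneous $k$ this inequality extends to all of $\mathcal H$ by scaling. For $k$ of negative type it holds by definition. This proves b).

For real $\varphi\in C_c^\infty(\R^n)$ we thus have
$\langle K*\varphi,\varphi\rangle=-S_k(\partial_1\partial_2\varphi,\partial_1\partial_2\varphi)\ge0$.
As $K$ is real and even, it is a positive definite distribution. By the Bochner--Schwartz theorem \citep[Chapter II]{GV} it is the Fourier transform of a nonnegative tempered measure. Equation \eqref{scale} says that $K$ is homogeneous of degree $\beta-4$.

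If $\Lambda$ is finite, then $K$ is continuous and $\int\hat\mu^2\dd\Lambda=\int K*\mu\dd\mu=0$ by a). If $p=\infty$, then $\tau=\partial_1\partial_2\mu$ is a finite signed measure on the closed cube. The continuous function $k*\tau$ vanishes there by a), so $S_k(\tau,\tau)=0$. For a mollifier $\varphi$ we get
\[
\int\hat\mu^2\,|\widehat{\varphi_u}|^2\dd\Lambda=-S_k(\tau*\varphi_u,\tau*\varphi_u)\to0\quad\text{as }u\to\infty,
\]
and Fatou's lemma gives d).
\end{proof}

\section{The bivariate $L_2$-norm spherical copula}\label{S3}

We begin with the case in which the answer is positive.

\begin{theorem}\label{L2}
Let $k$ be a kernel on $\R^2$ that is homogeneous of degree one, and let $h(t)=k(\cos t,\sin t)$. Then $\mu_{2,2}$ is $k$-extremal if and only if
\begin{equation}\label{cond}
k\text{ is convex on each quadrant}\qquad\text{and}\qquad\int_0^{2\pi}h(t)\sin 2t\dd t=0 .
\end{equation}
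The maximal value is then $\frac16\int_0^{2\pi}h(t)\dd t$.
\end{theorem}

\begin{proof}
Write $\mu=\mu_{2,2}$ and $\theta_t=(-\sin t,\cos t)$. The function $h$ has period $\pi$, and $|\sin|''+|\sin|=2\delta_0+2\delta_\pi$ on the circle. Therefore
\begin{equation}\label{ridge}
k(z)=\frac14\int_{[0,2\pi)}|\langle z,\theta_t\rangle|\,(h+h'')(\mathrm dt)
\end{equation}
whenever $h+h''$ is a finite signed measure. Integration by parts gives
\begin{equation}\label{ah}
a(h):=\frac38\int_0^{2\pi}h(t)\sin2t\dd t=-\frac14\int_{[0,2\pi)}\sin t\cos t\;(h+h'')(\mathrm dt).
\end{equation}

Every projection $V=\langle X,\theta_t\rangle$ of $X\sim\mu$ is uniform on $(-1,1)$, so $\E|y-V|=(1+y^2)/2$ for $|y|\le1$. For smooth $h$, \eqref{ridge} and \eqref{ah} thus show that $\partial_1\partial_2k*\mu=a(h)$ on $B$. Inserting $|y|=\frac2\pi\int_0^\infty(1-\cos sy)s^{-2}\dd s$ into \eqref{ridge}, we also find
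\[
\langle K,\varphi\rangle=\frac1{2\pi}\Big\langle h+h'',\ \sin^2t\,\cos^2t\int_0^\infty\hat\varphi(s\theta_t)\,s^2\dd s\Big\rangle
\quad\text{if }\hat\varphi\in C_c^\infty(\R^2\setminus\{0\}).
\]
Both identities extend to continuous $h$ by uniform approximation. If $\mu$ is $k$-extremal, Lemma~\ref{nec}~a) gives $a(h)=0$. By Lemma~\ref{nec}~c), the last display is nonnegative for $\hat\varphi\ge0$, so $h+h''\ge0$ away from the multiples of $\pi/2$. The Hessian of $k$ at $r(\cos t,\sin t)$ is $r^{-1}(h+h'')\theta_t\theta_t^\top$. Hence $k$ is convex on each quadrant.

Conversely, assume \eqref{cond}. Let $X,Y$ be independent with law $\nu\in\CC_2$, and let $\rho=\E X_1X_2$. For i.i.d.\ variables with standard deviation $\sigma$, the inequality of \citet{Pl} states that $\E|V-V'|\le2\sigma/\sqrt3$, which is at most $\frac13+\sigma^2$. Thus
\begin{equation}\label{plackett}
\E|\langle X-Y,\theta_t\rangle|\le\tfrac23-2\rho\sin t\cos t,
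\end{equation}
with equality if $t$ is a multiple of $\pi/2$ or if $\nu=\mu$. Let $k_m$ agree with $k$ on the rays with angles $j\pi/(2m)$, $j\in\mathbb Z$, and be linear between them. Its profile $h_m$ tends to $h$ uniformly. The measure $h_m+h_m''$ consists of finitely many atoms, and by convexity negative atoms can occur only at multiples of $\pi/2$. We may therefore integrate \eqref{plackett} against it, which gives
\[
S_{k_m}(\nu,\nu)\le\frac16\int_0^{2\pi}h_m(t)\dd t+2\rho\,a(h_m),
\]
with equality for $\nu=\mu$. Since $a(h_m)\to a(h)=0$, the claim follows.
\end{proof}

Condition \eqref{cond} holds for every norm that is invariant under $z_1\mapsto-z_1$. It also holds for $k(z)=-|z_1z_2|^{1/2}$. Returning to the unit square, we obtain a sharp bound for an exponent below the range $1\le q\le2$ of the diamond copula.

\begin{corollary}\label{half}
If $X$ and $Y$ are independent samples from a copula on $[0,1]^2$, then
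\[
\E\sqrt{|X_1-Y_1|\,|X_2-Y_2|}\ \ge\ \frac{\Gamma(3/4)^2}{3\sqrt\pi},
\]
with equality for the circular $L_2$-norm spherical copula.
\end{corollary}

\section{Multivariate $L_p$-norm spherical copulas with a density}\label{S4}

\subsection{Homogeneous kernels}

For $n-1<p<\infty$, let $g$ be the characteristic function of $Z_1$, and let $G(\xi)=\prod_ig(\xi_i)$ be that of $Z$. If $p$ is not an even integer, then by a classical result of P\'olya \citep[see][Section 2.8]{Kol}
\begin{equation}\label{polya}
\lim_{|t|\to\infty}|t|^{1+p}g(t)=b:=\frac{\Gamma(1+p)\sin(\pi p/2)}{\Gamma(1+1/p)}\ne0 .
\end{equation}
If $p$ is an even integer, then $e^{-x^p}$ is entire, and shifting the line of integration gives $|g(t)|\le Ce^{-|t|}$. The next lemma is the key step.

\begin{lemma}\label{key}
Let $n-1<p<\infty$, let $k$ be homogeneous, and let $\mu=\mu_{n,p}$ be $k$-extremal. For a Schwartz function $\psi$ put
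\[
I_\psi(r)=\int G(\xi/r)\,\psi(\xi)\,\Lambda(\mathrm d\xi),\qquad r>0 .
\]
If $r^{-s}I_\psi(r)$ has a finite nonzero limit as $r\downarrow0$, then $s=1+lp$ for an integer $l\ge1$.
\end{lemma}

\begin{proof}
Let $X\sim\mu$, and let $T>0$ be independent of $X$ with density $c\,t^pe^{-t^p}$. By \eqref{density}, the density of $TX$ at $x$ is proportional to
\[
\int_{\|x\|_p}^\infty t^{p-1}e^{-t^p}\big(t^p-\|x\|_p^p\big)^{-(n-1)/p}\dd t
=\frac1p\,\Gamma\Big(1-\frac{n-1}p\Big)\,e^{-\|x\|_p^p}.
\]
So $TX$ has the law of $Z$, and $G(\xi)=\E\,\hat\mu(T\xi)$.

Write $\psi=\hat\varphi$ and consider the bounded function $J(u)=\int\hat\mu(u\xi)\psi(\xi)\Lambda(\mathrm d\xi)$. By \eqref{scale},
\[
J(u)=u^{-\gamma}\int\hat\mu(\xi)\,\psi(\xi/u)\,\Lambda(\mathrm d\xi)=u^{-\gamma}\langle K*\mu,\varphi_u\rangle .
\]
Lemma~\ref{nec}~a) and \eqref{rapid} show that $J$ decreases rapidly as $u\to\infty$. By Fubini's theorem,
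\[
I_\psi(r)=\E\,J(T/r)=r^{1+p}L(r^p),\qquad\text{where }L(v)=c\int_0^\infty u^pe^{-vu^p}J(u)\dd u .
\]
The function $L$ is infinitely differentiable on $[0,\infty)$, including the endpoint. By Taylor's formula, $v^{-\kappa}L(v)$ can have a finite nonzero limit at zero only if $\kappa$ is a nonnegative integer.
\end{proof}

We need one more lemma to handle degenerate kernels.

\begin{lemma}\label{degenerate}
Let $k$ be a homogeneous kernel, let $\mu\in\CC_n$, and let $D=\partial_1^m\partial_2^mk$ with $m\in\{1,2\}$. Assume that $D*\mu=0$ on $B$ and that $\partial_i\partial_jD=0$ on $\R^n$ for all $i\ne j$. Then $D=0$, or $m=2$ and $D=\sum_ic_i\delta(z_i)$ with real constants $c_i$.
\end{lemma}

\begin{proof}
The distribution $D$ is even and homogeneous of degree $d=\beta-2m$. By assumption, $\partial_iD=w_i(z_i)$ for a distribution $w_i$ on $\R$, which is odd and homogeneous of degree $d-1$. Away from zero it therefore equals $c\,\mathrm{sgn}(x)|x|^{d-1}$. As $\mu$ has uniform marginals,
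\[
0=(\partial_i^2D*\mu)(x)=\tfrac12\big(w_i(x_i+1)-w_i(x_i-1)\big),\qquad x\in B .
\]
Taking $x=0$ gives $c=0$, so $w_i$ is supported at zero. If $w_i\ne0$, it follows that $-d$ is an odd positive integer and $w_i=c_i\delta^{(-d)}$.

Now test $\partial_iD$ with $f(z_i/\eps)\chi(z')$, where $z'$ denotes the remaining coordinates, $\int\chi=1$ and $\langle w_i,f\rangle\ne0$. The result is $\eps^d\langle w_i,f\rangle$. On the other hand, write $\partial_1^m\partial_2^m=\partial_i^j\partial'$, where $j\le m$ and $\partial'$ acts on $z'$. Moving the derivatives to the test function gives
\[
\pm\,\eps^{-j}\iint k(\eps y,z')\,f^{(j+1)}(y)\,\partial'\chi(z')\dd y\dd z'=o(\eps^{-m})\quad\text{as }\eps\downarrow0,
\]
because $k$ is continuous and $\int f^{(j+1)}=0$. Thus $w_i\ne0$ implies $1\le-d<m$, that is, $m=2$ and $d=-1$. In this case $D-\sum_ic_i\delta(z_i)$ is constant and homogeneous of degree $-1$, hence zero. If instead all $w_i$ vanish, then $D$ is constant, and $D=D*\mu=0$.
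\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $n\ge2$ and $n-1<p\le\infty$. Let $k$ be a kernel that is homogeneous of degree $\beta>0$ and not additive. Then $\mu_{n,p}$ is $k$-extremal if and only if $n=p=2$, $\beta=1$ and \eqref{cond} holds.
\end{theorem}

\begin{proof}
If $(p,\beta)=(2,1)$, then $n=2$ and Theorem~\ref{L2} applies. So let $(p,\beta)\ne(2,1)$, and let $\mu=\mu_{n,p}$ be $k$-extremal. We have to show that $k$ is additive.

We first prove that \emph{$\Lambda$ is concentrated on the coordinate axes}. We may assume $\Lambda\ne0$. By \eqref{scale}, $\Lambda$ then charges every neighbourhood of the origin, and $0\le\gamma<4$. For $p=\infty$ this contradicts Lemma~\ref{nec}~d), since $\hat\mu(0)=1$. Two cases remain.

\emph{Case 1: $p$ is finite and not an even integer.} For $A\subset\{1,\ldots,n\}$ let $F_A$ be the set of all $\xi$ whose nonzero coordinates are exactly those in $A$. Choose $A$ of maximal size $j$ with $\Lambda(F_A)>0$, and suppose that $j\ge2$. Take a smooth $\psi\ge0$ with compact support in $\{\xi:\xi_i\ne0\text{ for all }i\in A\}$ and $\int\psi\dd\Lambda>0$. By maximality, $\psi\Lambda$ is concentrated on $F_A$. So \eqref{polya} yields
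\[
\lim_{r\downarrow0}r^{-j(1+p)}I_\psi(r)=b^j\int\prod_{i\in A}|\xi_i|^{-1-p}\,\psi(\xi)\,\Lambda(\mathrm d\xi)\ne0 .
\]
Lemma~\ref{key} gives $j(1+p)=1+lp$, so $(j-1)/p$ is an integer. This is impossible, because $0<j-1\le n-1<p$.

\emph{Case 2: $p$ is an even integer.} The signed measure $G\Lambda$ is nonzero, since $G>0$ near the origin. It has exponentially decreasing tails, so its Fourier transform is real analytic. Hence one of the moments $M_\alpha=\int\xi^\alpha G\dd\Lambda$ is nonzero, and $|\alpha|$ is even by symmetry. For any multi-index $\alpha$ and $\psi(\xi)=\xi^\alpha e^{-\|\xi\|_2^2}$, equation \eqref{scale} gives
\[
r^{-\gamma-|\alpha|}I_\psi(r)=\int\xi^\alpha G(\xi)\,e^{-r^2\|\xi\|_2^2}\,\Lambda(\mathrm d\xi)\to M_\alpha .
\]
By Lemma~\ref{key}, $M_\alpha\ne0$ implies $\gamma+|\alpha|=1+lp$ with $l\ge1$. Thus $\gamma$ is odd, so $\gamma\in\{1,3\}$. Moreover $M_0=0$, because $\gamma=1+lp$ would mean $\gamma=3$ and $p=2$, which we have excluded.

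By \eqref{scale}, $\Lambda$ has the form $t^{\gamma-1}\mathrm dt\,\lambda(\mathrm d\theta)$ in polar coordinates, with a finite measure $\lambda\ne0$ on the unit sphere. Let $f_\theta$ be the density of $\langle Z,\theta\rangle$. It is an even, log-concave Schwartz function, and Fourier inversion gives
\[
M_0=\pi\int f_\theta(0)\,\lambda(\mathrm d\theta)\ \text{ if }\gamma=1,\qquad
M_0=-\pi\int f_\theta''(0)\,\lambda(\mathrm d\theta)\ \text{ if }\gamma=3 .
\]
The first expression is positive, so $\gamma=3$. We always have $f_\theta''(0)\le0$. If $\theta$ has two nonzero coordinates, then $f_\theta=f_1*f_2$, where $f_1$ is the density of some $\theta_iZ_i$ and $f_2$ is that of the remaining sum. Both are even and log-concave, and $f_1'$ vanishes only at zero. Hence $-f_\theta''(0)=\int f_1'f_2'>0$. So $M_0=0$ forces $\lambda$ to be concentrated on the axes.

In all cases we now have $\xi_i\xi_j\Lambda=0$, that is, $\partial_i\partial_jK=0$, for $i\ne j$. Lemma~\ref{degenerate} with $m=2$ gives $K=\sum_ic_i\delta(z_i)$. Here $c_i\ge0$ because $\Lambda\ge0$, and on $B$ we have $0=K*\mu=\frac12\sum_ic_i$. Therefore $K=0$.

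This means that $S_k(\eta,\eta)=0$ for all $\eta=\partial_1\partial_2\varphi$. By Lemma~\ref{nec}~b) and the Cauchy--Schwarz inequality, $S_k(\eta,\eta')=0$ for all $\eta'\in\mathcal H$. In other words, $\partial_i\partial_j(\partial_1\partial_2k)=0$ for $i\ne j$. Lemma~\ref{degenerate} with $m=1$ gives $\partial_1\partial_2k=0$. Since $\mu$ is exchangeable, the same argument applies to every pair of coordinates. So $k$ is additive.
\end{proof}

\subsection{The conjecture}

A power $\|\cdot\|^\beta$ of a norm is additive only if the norm is a weighted $L_\beta$-norm. Theorem~\ref{main} therefore has the following consequence.

\begin{corollary}
Let $1<p\le\infty$ and $\beta>0$ with $(p,\beta)\ne(2,1)$, and let $\|\cdot\|$ be a norm on $\R^2$ that is not a weighted $L_\beta$-norm. Then $\mu_{2,p}$ does not maximize $\E\|X-Y\|^\beta$ over $\CC_2$. In particular, Conjecture 9 of \citet{BMO} is false for every $\beta\in(0,2)\setminus\{1\}$.
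\end{corollary}

The relation $p=3-\beta$ does have a place in the proof. For $k=\|\cdot\|_2^\beta$ on $\R^2$ with $0<\beta<2$, the measure $\Lambda$ has a density proportional to $\xi_1^2\xi_2^2\|\xi\|_2^{-2-\beta}$. The function $G$ is $\Lambda$-integrable, and
\[
I_\psi(r)=r^{4-\beta}\Big(\psi(0)\int G\dd\Lambda+o(1)\Big).
\]
The exponent $4-\beta$ is the smallest one allowed by Lemma~\ref{key} precisely when $p=3-\beta$. So the conjectured copula passes our test at leading order, and the contradiction comes from a term of the higher order $r^{2+2p}$. This may be a reason why the numerical evidence looked convincing.

Theorem~\ref{main} also rules out another tempting guess. The copula $\mu_{2,p}$ is extremal for $k(z)=-|z_1z_2|^{1/p}$ if $p=1$ \citep{WZ1} and if $p=2$ (Corollary~\ref{half}), but for no other $p\in[1,\infty)$.

\subsection{Isotropic kernels}

Without homogeneity Lemma~\ref{key} is not available. We use instead the singularity of the density \eqref{density} at the origin. For this we need three properties of the wave front set $WF$ \citep[Sections 8.2 and 8.3]{Ho}. If $v$ is rotation invariant and $(z,\xi)\in WF(v)$, then $z\in\R\xi$. If $v$ is locally the composition of a distribution on $\R$ with a smooth function $f$ without critical points, and $(y,\xi)\in WF(v)$, then $\xi$ is parallel to $\nabla f(y)$. Finally, if $w$ has compact support, then
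\begin{equation}\label{wf}
WF(v*w)\subset\{(z+y,\xi):(z,\xi)\in WF(v),\ (y,\xi)\in WF(w)\}.
\end{equation}

\begin{theorem}\label{iso}
Let $k$ be an isotropic kernel of strictly negative type, and let $p\in(n-1,\infty]$ not be an even integer. Then $\mu_{n,p}$ is not $k$-extremal.
\end{theorem}

\begin{proof}
Suppose that $\mu=\mu_{n,p}$ is $k$-extremal. If $\int\hat\mu^2\dd\Lambda=0$, then for a mollifier $\varphi$ the function $\eta=\partial_1\partial_2(\mu*\varphi)\ne0$ satisfies $S_k(\eta,\eta)=0$, a contradiction. By Lemma~\ref{nec}~d) it is thus enough to assume $p<\infty$ and to prove that $\Lambda$ is finite. By the L\'evy--Khintchine formula,
\[
k(z)=k(0)+a\|z\|_2^2+\int(1-\cos\langle z,\xi\rangle)\,\sigma(\mathrm d\xi)
\]
with a rotation invariant L\'evy measure $\sigma$. Hence $\Lambda=\xi_1^2\xi_2^2\,\sigma$.

Fix $\eps>0$ with $n\eps^p<1$. Let $\chi(x)=\prod_i\chi_0(x_i)$, where $\chi_0$ is smooth, even, supported in $[-\eps,\eps]$ and equal to one near zero. The density of $\mu$ is $F(\sum_i|x_i|^p)$ with $F(s)=c_{n,p}(1-s)^{-(n-1)/p}$. If $a_j$ denotes the Fourier transform of $\chi_0(x)|x|^{jp}$, then
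\[
\widehat{\chi\mu}(\xi)=\sum_{\alpha}\frac{F^{(|\alpha|)}(0)}{\alpha!}\prod_{i=1}^na_{\alpha_i}(\xi_i),
\qquad 0<\frac{F^{(|\alpha|)}(0)}{\alpha!}\le c_{n,p}\,n^{|\alpha|}.
\]
The function $a_0$ decreases rapidly. From the Fourier transform of $|x|^p$ we get $|t|^{1+p}a_1(t)\to b_1:=-2\Gamma(1+p)\sin(\pi p/2)\ne0$. As $p>1$, there is an integer $m$ with $1+p<m<1+2p$. Integrating by parts $m$ times gives $|a_j(t)|\le Cj^m\eps^{jp}|t|^{-m}$ for $j\ge2$. By dominated convergence,
\begin{equation}\label{local}
\widehat{\chi\mu}(\xi)\prod_{i=1}^n|\xi_i|^{1+p}\to F^{(n)}(0)\,b_1^n\ne0\qquad\text{as }\min_i|\xi_i|\to\infty .
\end{equation}

Choose a unit vector $\omega$ whose coordinates are positive and not all equal. Near any point of $\R\omega\setminus\{0\}$ the function $\|x\|_p^p$ is smooth. Its gradient at that point is parallel to $(\omega_i^{p-1})_i$, and hence not parallel to $\omega$, since $p\ne2$. So $(y,\pm\omega)\notin WF((1-\chi)\mu)$ for all $y\in\R\omega$. Since $WF(K)\subset WF(k)$, \eqref{wf} shows that $(0,\pm\omega)\notin WF(K*((1-\chi)\mu))$. As $K*\mu=0$ near the origin, the same holds for $V=K*(\chi\mu)$.

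Thus $V$ is the sum of a tempered distribution that vanishes near the origin and a compactly supported distribution whose Fourier transform decreases rapidly in cones around $\pm\omega$. Let $\psi=\hat\varphi\ge0$ be smooth, supported in a sufficiently small ball around $\omega$, and equal to one on a smaller ball $A$ around $\omega$. Using \eqref{rapid}, we obtain
\[
\int\widehat{\chi\mu}(\xi)\,\psi(\xi/u)\,\xi_1^2\xi_2^2\,\sigma(\mathrm d\xi)=\langle V,\varphi_u\rangle=O(u^{-N})\quad\text{for every }N .
\]
By \eqref{local}, for large $u$ the integrand has a constant sign, and its modulus on $uA$ is at least $c\,u^{-n(1+p)}$. Hence $\sigma(uA)$ decreases rapidly. Finitely many rotated copies of $A$ cover a shell $\{1\le\|\xi\|_2\le q\}$ with $q>1$. Taking $u=q^j$, we see that $\sigma$ has all moments outside the unit ball. So $\Lambda$ is finite.
\end{proof}

The theorem fails for $p=2$ by Theorem~\ref{L2}, and it does not extend to $n=2$, $p=1$ by the result of \citet{WZ1} on Gaussian kernels. For even $p\ge4$ with $p>n-1$, its conclusion holds if $k$ is homogeneous, by Theorem~\ref{main}, and if $k\in C^4$, since $\Lambda$ is then finite. We do not know whether it holds for the remaining kernels.

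\section{Singular $L_p$-norm spherical copulas}\label{S5}

For $p=n-1$ the copula is concentrated on the boundary of $B$, and Lemma~\ref{nec} does not apply. We have no description of all kernels in this case. For the generalized Gini mean difference, however, Lemma~\ref{swap} is enough to complete the list. The optimality of the Euclidean sphere in the next theorem is known in the setting of quadratic constraints and attraction \citep{BLRS,FM}; we include a short proof.

\begin{theorem}
Let $n\ge2$, $n-1\le p\le\infty$ and $0<\beta<2$. Then $\mu_{n,p}$ maximizes $\E\|X-Y\|_2^\beta$ over $\CC_n$ if and only if $p=2$ and either $n=2$ and $\beta=1$, or $n=3$ and $\beta\ge1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{main} we may assume $p=n-1$. Let $k=\|\cdot\|_2^\beta$, $\mu=\mu_{n,n-1}$ and $\Phi=k*\mu$.

\emph{The case $n=2$.} Apply Lemma~\ref{swap}~b) to two points of the support placed symmetrically around $(\frac12,\frac12)$. After a similarity transformation, $\mu$ is a multiple of arc length on the boundary $Q$ of the square $\{(u,v):0\le u\le2,\ |v|\le1\}$. We omit the constant factor. Extremality would give
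\[
\Delta(\eps):=\Phi(\eps,0)+\Phi(-\eps,0)-\Phi(0,\eps)-\Phi(0,-\eps)\le0 .
\]
With $r^2=u^2+v^2$ we have $(\partial_u^2-\partial_v^2)k=\beta(2-\beta)(v^2-u^2)r^{\beta-4}$. By Fatou's lemma, the side $u=0$ contributes at least $\beta\int_{-1}^1|v|^{\beta-2}\dd v-2\beta$ to $\liminf\eps^{-2}\Delta(\eps)$. This equals $\beta(2-\beta)\int_{-1}^1|v|^{\beta-2}\dd v$, both being infinite for $\beta\le1$. On $Q$ the function $v^2-u^2$ is nonnegative where $r\le\sqrt2$ and negative elsewhere. Therefore
\begin{align*}
\liminf_{\eps\to0}\frac{\Delta(\eps)}{\beta(2-\beta)\eps^2}
&\ge\int_Q(v^2-u^2)\,r^{\beta-4}\ \ge\ 2^{\beta/2-1}\int_Q\frac{v^2-u^2}{r^2}\\
&=2^{\beta/2+1}\big(\arctan2-2\arctan\tfrac12\big)>0,
\end{align*}
and $\mu$ is not extremal.

\emph{The case $n=3$.} Here $\mu$ is uniform on the Euclidean sphere, and $\Phi(x)=f(\|x\|_2)$ with
\[
f(r)=\frac{(1+r)^{\beta+2}-|1-r|^{\beta+2}}{2(\beta+2)r},\qquad
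f''(1)-f'(1)=\frac{2^{\beta-1}(\beta-1)(\beta-2)}{\beta+2}.
\]
If $\mu$ is extremal, Lemma~\ref{swap}~b) for the points $(a,b,0)$ and $(b,a,0)$ gives $f(\sqrt{1+\eps})+f(\sqrt{1-\eps})\le2f(1)$. Hence $f''(1)\le f'(1)$, and so $\beta\ge1$.

Conversely, let $\beta\ge1$ and $w(y)=\frac12\int_{-1}^1|y-t|^\beta\dd t$. Then $w''$ is nonincreasing on $(0,\infty)$ and $w'(0)=0$, so $w$ is a concave function of $y^2$. Since $k$ is a multiple of the average of $|\langle\cdot,\theta\rangle|^\beta$ over the sphere, $\Phi(x)$ is a multiple of the average of $w(\langle x,\theta\rangle)$. It is thus concave in $\|x\|_2^2$. Every $\nu\in\CC_3$ has $\int\|x\|_2^2\dd\nu=1$, and Jensen's inequality gives $\int\Phi\dd\nu\le f(1)=\int\Phi\dd\mu$. By Lemma~\ref{swap}~a), $\mu$ is extremal.

\emph{The case $n\ge4$.} Balls of radius $r$ have $\mu$-measure $O(r^{n-1})$, and the third derivatives of $k$ are $O(\|z\|_2^{\beta-3})$. Hence $\Phi\in C^3$, and we may differentiate under the integral. Suppose that $\mu$ is extremal. Let $v,w\in\R^{n-1}$ have $L_p$-norm one, and put $\eps_s=(1-s^p)^{1/p}$ for $0<s<1$. Apply Lemma~\ref{swap}~b) to $(s,\eps_sv)$ and $(s',\eps_{s'}w)$, and let $s'\to s$ from both sides. This gives $\partial_1\Phi(s,\eps_sv)=\partial_1\Phi(s,\eps_sw)$. The function $\Phi$ is invariant under permutations and sign changes. So, with $e=(1,0,\ldots,0)$,
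\[
\partial_1\Phi(s,\eps_sv)=\partial_1\Phi(s,0)+\tfrac12\eps_s^2\,\|v\|_2^2\;\partial_1\partial_2^2\Phi(e)+o(\eps_s^2)\quad\text{as }s\uparrow1 .
\]
As $p\ne2$, we can choose $\|v\|_2\ne\|w\|_2$. It follows that $\partial_1\partial_i^2\Phi(e)=0$ for $i=2$, and by symmetry for all $i\ge2$. For $X\sim\mu$ put $z=1-X_1$ and $q=X_2^2+\cdots+X_n^2$. Summing over $i$ and dividing by $\beta(\beta-2)$, we get
\begin{equation}\label{F}
\E F_\beta(z,q)=0,\qquad F_\beta(z,q)=z\,(z^2+q)^{\beta/2-3}\big((n-1)z^2+(n-5+\beta)q\big).
\end{equation}
This is impossible if $n-5+\beta\ge0$.

It remains to consider $n=4$ and $\beta<1$. Here $z\sim U(0,2)$ and $q=W(1-|1-z|^3)^{2/3}$. The variable $W=\|Z'\|_2^2/\|Z'\|_3^2$, with $Z'=(Z_2,Z_3,Z_4)$, is independent of $z$ and satisfies $1\le W\le3^{1/3}<1.45$. Moreover $q\ge z(2-z)$, because $\|X\|_2\ge1$.

We claim that $F_\beta(z,q)\ge F_0(z,q)$. Put $r^2=z^2+q$. If $3z^2\ge q$, then $z\ge\frac12$ and $r^2\ge2z\ge1$, so $F_\beta\ge r^\beta F_0\ge F_0$. If $3z^2<q$, then $F_0<0$ and $r^2<2$, so $F_\beta\ge(1-\beta)r^\beta F_0\ge F_0$.

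Now fix $W$. The function $q\mapsto F_0(z,q)=z(3z^2-q)/(z^2+q)^3$ decreases up to $q=5z^2$, where it attains its minimum $-1/(108z^3)$. We use this minimum for $0.3\le z\le\sqrt{W/3}$, and the bound $F_0(z,q)\ge F_0(z,W)$ for $z\ge\sqrt{W/3}$. For $z\le0.3$ we use $F_0\ge-z/q^2$ and $q\ge W(2.19z)^{2/3}$. Integrating over the three intervals from left to right gives
\begin{align*}
\int_0^2F_0\dd z&\ge-\frac{0.237}{W^2}-\Big(0.052-\frac1{72W}\Big)+\Big(\frac9{16W}-\frac{12+W}{2(4+W)^2}\Big)\\
&\ge\frac{0.576}W-\frac{0.237}{W^2}-0.052-\frac{12+W}{2(4+W)^2}=:\Theta(W).
\end{align*}
For $W\ge1$ we have $W^3\Theta'(W)\le0.084W^3-0.576W+0.474$. This convex function is negative at $1$ and at $1.45$. Hence $\Theta(W)\ge\Theta(1.45)>0.006$, so $\E F_\beta(z,q)>0$. This contradicts \eqref{F}.
\end{proof}

\end{document}
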